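# Level Sets of Expected Residuals Defined by Restricted NCP Functions: Affine versus Quadratic Stochastic NCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Chen and Fukushima introduced restricted NCP functions $\phi_1$, $\phi_2=\phi_1^2$ and $\phi_3$ for expected residual minimization, and stated that $\phi_1$ and $\phi_2$ give bounded level sets for the same problems. We prove this for affine problems with square-integrable data, through a necessary and sufficient condition. For affine problems with bounded data, we show that no continuous restricted NCP function gives bounded level sets when $\phi_3$ does not. Both assertions fail for quadratic problems. For $n\ge6$ we construct quadratic problems in $n$ variables, with monotone realizations depending affinely on one uniform random variable, for which $\phi_1^p$ gives bounded level sets exactly when $p>2^{\lfloor (n-2)/4\rfloor}-1$. For this class, a finite threshold is always $2^{O(n)}$. If arbitrary bounded noise is allowed, every continuous restricted NCP function is strictly improved by another, already for quadratic problems in four variables with a monotone linear mean.

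**Key words.** Stochastic complementarity problem, expected residual minimization, restricted NCP function, level set, sample average approximation.

**Mathematics Subject Classification.** 90C33, 90C15.

## 1 Introduction

The stochastic nonlinear complementarity problem asks for $x\in\Re^n$ with

$$x\ge0,\quad F(x,\omega)\ge0,\quad x^TF(x,\omega)=0\qquad\text{a.s.}\tag{1.1}$$

Since such a point seldom exists, Chen and Fukushima [4] proposed expected residual minimization (ERM):

$$\min_{x\ge0}\ \theta_\phi(x):=\sum_{i=1}^n\mathbb E\big[\phi(x_i,F_i(x,\omega))\big],\tag{1.2}$$

where $\phi\ge0$ measures the violation of complementarity. The usual way to ensure that (1.2) has a solution is to show that $\theta_\phi$ is *level bounded*, meaning that $\{x\ge0\mid\theta_\phi(x)\le c\}$ is bounded for every $c$.

For the min and Fischer–Burmeister functions and affine $F$, Fang, Chen and Fukushima [7] identified the relevant condition, the stochastic $R_0$ property. It was extended to nonlinear maps in [15] and to tensors in [2]. Penalized functions, which go back to [3], also handle affine problems with a monotone mean [5].

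Lin, Chen and Fukushima [8] treated nonlinear $F$ with three restricted NCP functions $\phi_1,\phi_2,\phi_3$, recalled in Section 2. They proved that all three give bounded level sets if the mean of $F$ is an $R_0$-function, or if it is monotone and its NCP has a nonempty bounded solution set. Their Theorem 3.3 states further that, for any problem, $\phi_1$ gives bounded level sets if and only if $\phi_2=\phi_1^2$ does. (We use the numbering of the manuscript of September 8, 2006, and have not compared it with the journal version.) The proof of the "only if" part for $\phi_2$, that is, the passage from $\phi_2$ back to $\phi_1$, uses $\mathbb E[Y^2]\le(\mathbb E[Y])^2$, which is Jensen's inequality reversed. The other results of [8] use only the valid implication.

We ask when this equivalence holds, and how much can be gained by changing $\phi$. The answers change between degree one and degree two.

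- **Affine problems.** For data in $L^p$, $p\ge1$, we characterize level boundedness for $\phi_1^p$ by a condition that does not involve $p$ (Theorem 3.1). This proves the equivalence of [8] for square-integrable affine problems. For bounded data, $\phi_3$ is optimal among all continuous restricted NCP functions (Theorem 3.2).

- **Quadratic problems with monotone realizations.** The equivalence is false, even if every $F(\cdot,\omega)$ is monotone and $F$ is affine in one uniform random variable. The power of $\phi_1$ needed for bounded level sets can be $2^{\Omega(n)}$ (Theorem 4.1). In this class, $2^{O(n)}$ suffices whenever some power does (Theorem 4.2). In the same examples no sample average approximation has a minimizer, almost surely, even when the true objective is level bounded.

- **Arbitrary functions.** For quadratic problems with arbitrary bounded noise there is no best continuous restricted NCP function, even when $n=4$, the mean is monotone and linear, and (1.1) is uniquely solvable (Theorem 5.1 and Corollary 5.1).

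Several of our tools are standard. Closedness of finitely generated cones is a basic device of LCP theory [6]. Repeated squaring is a familiar source of exponentially bad exponents; see, for example, [12]. Theorem 4.2 follows the usual route from quantifier elimination to an effective Łojasiewicz inequality; compare [11]. Sample problems without minimizers have also been observed in stochastic polynomial optimization [9].

## 2 Restricted NCP Functions and Their Powers

Write $b_+:=\max(b,0)$ and $b_-:=\max(-b,0)$. The following notion is due to Yamashita [14].

**Definition 2.1** *A function $\phi$ on $\Re_+\times\Re$ is a restricted NCP function if it vanishes exactly at the points $(a,b)$ with $b\ge0$ and $ab=0$. We denote by $\Phi$ the class of continuous nonnegative restricted NCP functions.*

For $a\ge0$, the functions of [8] are

$$\phi_1(a,b)=ab_++b_-=\max(ab,-b),\qquad \phi_2=\phi_1^2,\qquad \phi_3(a,b)=a^2b^2+b_-^2 .$$

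Their expected residuals are denoted by $\theta_1,\theta_2,\theta_3$. Note that $\theta_2\le\theta_3$. For real $p\ge1$, put

$$\eta_p(x):=\sum_{i=1}^n\mathbb E\big[\phi_1(x_i,F_i(x,\omega))^p\big],$$

so that $\eta_1=\theta_1$ and $\eta_2=\theta_2$. Hölder's inequality gives

$$\eta_p\le n^{1-p/p'}\,\eta_{p'}^{\,p/p'}\qquad(1\le p\le p').\tag{2.1}$$

Thus level boundedness passes from a power to every larger power. We call $\inf\{p\ge1\mid\eta_p\text{ is level bounded}\}$ the *critical power* of the problem. A superscript $K$, as in $\eta_p^K$, means that the expectation is replaced by the average over a sample $\omega^1,\dots,\omega^K$.

The following small example already refutes Theorem 3.3 of [8].

**Example 2.1** Let $\omega$ be uniform on $[0,1]$ and

$$F(x,\omega):=\big(0,\ \ x_2^2-x_1,\ \ \omega x_1-x_2-x_3\big).$$

For $r\ge1$ we have $\theta_1(r^2,r,0)=\mathbb E[(r-\omega r^2)_+]=\frac12$. Hence $\theta_1$ is not level bounded.

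On the other hand, $\theta_2(x)\le c$ implies $x_2^2\ge x_1-\sqrt c$ and $x_2+x_3\le x_1/2+\sqrt c$. Along a divergent sequence in this level set we would therefore have $x_1\to\infty$ and, eventually, $x_2\ge\sqrt{x_1}/2$. This gives

$$\theta_2(x)\ge\mathbb E\big[(\sqrt{x_1}/2-\omega x_1)_+^2\big]=\sqrt{x_1}/24\to\infty,$$

a contradiction. So $\theta_2$ is level bounded.

## 3 Affine Problems

In this section $F(x,\omega)=M(\omega)x+q(\omega)$, and the entries of $M$ and $q$ are integrable. No monotonicity is assumed.

Even here $\theta_2$ need not be bounded by any function of $\theta_1$. For example, take $F=(0,0,\omega x_1-x_2)$ with $\omega$ uniform on $[0,1]$. At $(r^2,r,0)$, $r\ge1$, we have $\theta_1=\frac12$ and $\theta_2=r/3$. The equivalence therefore needs an argument of a different kind from that in [8].

**Definition 3.1** *A pair $(x^0,d)\in\Re^n_+\times\Re^n_+$ with $d\ne0$ is an escape ray if, almost surely,*

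$$M(\omega)d\ge0,\qquad (x^0+d)^TM(\omega)d=0,\qquad F_j(x^0,\omega)\le0\ \text{ whenever } d_j>0 .$$

*The ray is exact if, in addition, $F_j(x^0,\omega)=0$ a.s. whenever $d_j>0$.*

The direction of an escape ray violates the stochastic $R_0$ condition of [7]. The further requirements on $x^0$ bring in the vector $q$.

On the half-line $x=x^0+td$, $t\ge0$, each index $i$ is almost surely of one of three types:

- (A) $d_i>0$, and $F_i(x,\omega)=F_i(x^0,\omega)\le0$;
- (B) $d_i=0<x_i^0$, and neither $x_i$ nor $F_i(x,\omega)$ depends on $t$;
- (C) $x_i=0$, and $F_i(x,\omega)$ is nondecreasing in $t$.

### 3.1 Boundedness of level sets

For a sequence $\{x^k\}$ we write $F_i^k:=F_i(x^k,\cdot)$.

**Lemma 3.1** *Let $Z,P\subseteq\{1,\dots,n\}$ and $\{x^k\}\subseteq\Re^n_+$. Suppose that $x^k_Z\to0$ and that $\{F_i^k\}$ is bounded in $L^1$ for each $i\in P$. Then there is $x^0\ge0$ with $x^0_Z=0$ such that, along a subsequence, $F_i^k\to F_i(x^0,\cdot)$ in $L^1$ for all $i\in P$.*

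**Proof.** The linear map $Ax:=(x_Z,(M(\cdot)x)_P)$ takes values in a finite-dimensional subspace of $\Re^Z\times(L^1)^P$. The sequence $\{Ax^k\}$ is bounded, so a subsequence converges. The cone $A(\Re^n_+)$ is finitely generated, hence closed. The limit is therefore $Ax^0$ for some $x^0\ge0$. ■

**Theorem 3.1** *Let $p\ge1$, and let the entries of $M$ and $q$ belong to $L^p$.*

(1) *The function $\eta_p$ is level bounded if and only if there is no escape ray. In particular, for square-integrable data, $\theta_1$ is level bounded if and only if $\theta_2$ is.*

(2) *Suppose that there is no escape ray and that the samples are independent copies of $\omega$. Then, almost surely, for every $c$ there is $K_0$ such that $\bigcup_{K\ge K_0}\{x\ge0\mid\eta_p^K(x)\le c\}$ is bounded.*

**Proof.** Along an escape ray, the terms of $\eta_p$ of types (A) and (B) are constant, and those of type (C) are nonincreasing. So $\eta_p\le\eta_p(x^0)<\infty$ on the ray, which proves necessity in (1).

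For the rest we use the following claim. Suppose that $x^k\ge0$, $\|x^k\|\to\infty$, $0\le\varepsilon_k\to0$, and, for a constant $C$ and all $i,k$,

$$\mathbb E[(F_i^k)_-]\le C+\varepsilon_k\mathbb E|F_i^k|,\qquad x_i^k\Big(\mathbb E[(F_i^k)_+]-\varepsilon_k\mathbb E|F_i^k|\Big)\le C.\tag{3.1}$$

Then an escape ray exists.

To prove the claim, pass to a subsequence on which $x^k/\|x^k\|\to d$ and each $x_i^k$ converges in $[0,\infty]$. Let $Z$ be the set of indices with limit $0$, and let $P$ be its complement. Then $d_Z=0$, and $F_i^k/\|x^k\|\to(Md)_i$ in $L^1$ for every $i$. Dividing the first inequality of (3.1) by $\|x^k\|$ shows that $Md\ge0$ a.s.

For $i\in P$ and large $k$, the two inequalities together give

$$(1-2\varepsilon_k)\,\mathbb E|F_i^k|\le C+C/x_i^k .$$

Thus $\{F_i^k\}$ is bounded in $L^1$, and so $(Md)_i=0$ a.s. Take $x^0$ from Lemma 3.1. Since $(x^0+d)_Z=0$ and $(Md)_P=0$, we have $(x^0+d)^TMd=0$ a.s. Finally, if $d_j>0$, then $j\in P$ and $x_j^k\to\infty$. The second inequality of (3.1) gives $\mathbb E[(F_j^k)_+]\to0$, and hence $F_j(x^0,\omega)\le0$ a.s. This proves the claim.

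If $\eta_p$ is bounded along a divergent sequence, then so is $\theta_1$, by (2.1). Hence (3.1) holds with $\varepsilon_k=0$, and (1) follows.

For (2), let $V$ be the finite-dimensional space spanned by the entries of $M$ and $q$, and let $\mathbb E_K$ denote the sample average. The uniform law of large numbers [10, Chapter 7] applies to a continuous family of integrands indexed by a compact set and dominated by an integrable function. Applying it on the unit sphere of $V\subseteq L^1$, we obtain, almost surely, numbers $\epsilon_K\to0$ with

$$\big|\mathbb E_K[v_\pm]-\mathbb E[v_\pm]\big|\le\epsilon_K\,\mathbb E|v|\qquad(v\in V).$$

If the conclusion failed, there would be $K_k\to\infty$ and a divergent sequence $\{x^k\}$ on which $\eta_p^{K_k}$, and hence $\theta_1^{K_k}$, is bounded. Then (3.1) would hold with $\varepsilon_k=\epsilon_{K_k}$, and an escape ray would exist. ■

Since $\eta_p^K(0)\to\eta_p(0)$ a.s., part (2) shows that the sample problems eventually have minimizers, and that these stay bounded.

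If $M$ is constant and $q$ is bounded, the escape rays are those of the deterministic map $Mx+\bar q$, where $\bar q_i:=\operatorname{ess\,sup}q_i$. For such problems, level boundedness of $\theta_1$ is thus decided by the essential supremum of $q$, whereas the sufficient conditions of [8] use its mean.

### 3.2 Optimality of $\phi_3$

**Theorem 3.2** *Let the entries of $M$ and $q$ be square-integrable. Exactly one of the following holds.*

(1) *There is $\kappa>0$ such that $\theta_3(x)\ge\kappa\|x\|^2$ for all $x\ge0$ of sufficiently large norm.*

(2) *There is an exact escape ray.*

*If $M$ and $q$ are bounded, then $\theta_\phi$ is bounded on an exact escape ray for every $\phi\in\Phi$. Hence, for bounded data, (1) holds as soon as $\theta_\phi$ is level bounded for some $\phi\in\Phi$.*

**Proof.** Along an exact ray, the terms of type (A) equal $\phi(x_i,0)=0$, and those of type (B) are constant. A term of type (C) is either zero or of the form $\phi(0,b)$ with $F_i(x^0,\omega)\le b<0$. Hence $\theta_3\le\theta_3(x^0)$ on the ray, so (1) and (2) exclude each other. For bounded data, the same description bounds $\theta_\phi$ for every $\phi\in\Phi$.

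Suppose that (1) fails. Then there is a divergent sequence in $\Re^n_+$ with $\theta_3(x^k)=o(\|x^k\|^2)$ and $x^k/\|x^k\|\to d$. By the Cauchy–Schwarz inequality,

$$\mathbb E[(F_i^k)_-]=o(\|x^k\|),\qquad x_i^k\,\mathbb E|F_i^k|=o(\|x^k\|).$$

The first relation gives $Md\ge0$ a.s. Put

$$P:=\{j\mid d_j>0\},\qquad Z:=\{i\mid\mathbb E|(Md)_i|>0\}.$$

For $j\in P$, the second relation gives $F_j^k\to0$ in $L^1$. For $i\in Z$, the ratio $\mathbb E|F_i^k|/\|x^k\|$ has a positive limit, so the second relation gives $x_i^k\to0$, and hence $d_i=0$. Lemma 3.1 now provides $x^0\ge0$ with $x_Z^0=0$ and $F_P(x^0,\omega)=0$ a.s. The pair $(x^0,d)$ is an exact escape ray. ■

The function $\phi_1$ is not optimal in this sense. For $n=1$ and $F\equiv-1$ we have $\theta_1\equiv1$ and $\theta_3(x)=x^2+1$.

## 4 Quadratic Problems with Monotone Realizations

One might hope that monotonicity rules out Example 2.1. We show that it does not, and that the discrepancy between powers can be exponential in the dimension.

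### 4.1 A lower bound on the critical power

Fix $m\ge1$, and put $N:=2^m$ and $n:=4m+2$. Write

$$x=(t,z,\lambda,w,u,v),\qquad t,z\in\Re,\quad\lambda,w,u,v\in\Re^m .$$

We use the abbreviations

$$y_j:=u_j-t,\qquad s_j:=v_j-t,\qquad w_{m+1}:=0,\qquad e_1:=1,\qquad e_j:=\omega\ \ (j\ge2).$$

Each component of $F$ is labelled by the variable to which it is complementary. For $\omega\in[0,1]$ and $j=1,\dots,m$, define

$$\begin{aligned}
F_{u_j}&:=\lambda_jy_j-1+\omega(y_j-w_j),\\
F_{v_j}&:=\lambda_js_j-w_j+\omega(s_j-w_{j+1}),\\
F_t&:=-\omega z-\textstyle\sum_j(F_{u_j}+F_{v_j}),\\
F_{w_j}&:=w_j+s_j+\omega(w_j-y_j)+\omega(w_j-s_{j-1}),\\
F_{\lambda_j}&:=e_jz-\tfrac12(y_j^2+s_j^2),\\
F_z&:=z+\omega t-\textstyle\sum_je_j\lambda_j ,
\end{aligned}\tag{4.1}$$

where the last term of $F_{w_j}$ is omitted for $j=1$. This map is quadratic in $x$ and affine in $\omega$.

The first three lines are designed to force $w_{j+1}=w_j^2$ up to an error $O(1/t)$. The last line converts the resulting growth of $\lambda_1$ into a large violation with small probability.

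**Theorem 4.1** *Let $F$ be given by (4.1), and let $\mathbb P(\omega\le\xi)=\xi^\alpha$ for $\xi\in[0,1]$, where $\alpha>0$.*

(1) *For every $\omega\in[0,1]$, the map $F(\cdot,\omega)$ is monotone on $\Re^n_+$.*

(2) *For $p\ge1$, the function $\eta_p$ is level bounded if and only if $p>\alpha(2^m-1)$. The function $\theta_3$ is level bounded if and only if $\theta_2$ is.*

(3) *For every finite sample from $(0,1]$ and every $p\ge1$, the functions $\eta_p^K$ and $\theta_3^K$ have infimum zero on $\Re^n_+$ and do not attain it.*

**Proof.** (1) Let $\dot x$ be a direction, and mark its components by dots. In $\dot x^T\nabla_xF(x,\omega)\dot x$, the sum in $F_t$ replaces the factors $\dot u_j,\dot v_j$ by $\dot y_j,\dot s_j$. The terms in $\dot t\dot z$, $\dot\lambda_j\dot z$, $\dot\lambda_j\dot y_j$ and $\dot\lambda_j\dot s_j$ then cancel in pairs, as do $\pm\dot w_j\dot s_j$. What remains is

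$$\dot z^2+\sum_j\Big[\dot w_j^2+\lambda_j(\dot y_j^2+\dot s_j^2)+\omega(\dot y_j-\dot w_j)^2+\omega(\dot s_j-\dot w_{j+1})^2\Big],$$

which is nonnegative for $\lambda\ge0$. This proves (1).

(2) We shall use two identities. A calculation like the preceding one gives

$$x^TF=z^2+\sum_j\Big[w_j^2+\tfrac12\lambda_j(y_j^2+s_j^2)+\omega(y_j-w_j)^2+\omega(s_j-w_{j+1})^2-y_j\Big].\tag{4.2}$$

Also, for $0<L\le\tau$,

$$\mathbb E[(L-\omega\tau)_+^p]=\gamma L^{p+\alpha}\tau^{-\alpha},\qquad\gamma:=\alpha\int_0^1(1-\xi)^p\xi^{\alpha-1}d\xi .\tag{4.3}$$

*Sufficiency.* Let $p>\alpha(N-1)$, and suppose that $\eta_p$ is bounded along a divergent sequence in $\Re^n_+$. We suppress the sequence index, and all $O(\cdot)$ estimates refer to this sequence. By (2.1), $\theta_1=O(1)$. Thus, for every $i$,

$$\mathbb E[(F_i)_-]=O(1),\qquad x_i\,\mathbb E[(F_i)_+]=O(1).\tag{4.4}$$

Put $\bar\omega:=\mathbb E[\omega]>0$. By (4.4), the expectation of (4.2) is bounded above. This expectation is the sum of a positive definite quadratic form in $(z,w,y,s)$, a linear term in $y$, and the nonnegative terms containing $\lambda$. Hence

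$$z,\ w_j,\ y_j,\ s_j,\ \lambda_j(y_j^2+s_j^2)=O(1).$$

Since $\mathbb E[F_z]$ is bounded below, $\lambda_j=O(1+t)$. Therefore $t\to\infty$, and $u_j/t,\ v_j/t\to1$.

Next, (4.4) bounds from above the quantity

$$\mathbb E\Big[zF_z+\sum_j\lambda_jF_{\lambda_j}\Big]=z^2+\bar\omega tz-\tfrac12\sum_j\lambda_j(y_j^2+s_j^2).$$

It follows that $z=O(1/t)$.

Consider the $2m+1$ random variables $F_t,F_{u_j},F_{v_j}$. By (4.4), their positive parts have expectation $O(1/t)$. Their sum is $-\omega z=O(1/t)$, so their negative parts also have expectation $O(1/t)$. Since $(A,B)\mapsto\mathbb E|A+B\omega|$ is a norm on $\Re^2$, we obtain

$$\begin{aligned}
\lambda_jy_j&=1+O(1/t),&\qquad y_j&=w_j+O(1/t),\\
\lambda_js_j&=w_j+O(1/t),&\qquad s_j&=w_{j+1}+O(1/t).
\end{aligned}$$

Because $y,s,w$ are bounded, these relations imply

$$w_{j+1}=s_j(\lambda_jy_j)+O(1/t)=y_j(\lambda_js_j)+O(1/t)=w_j^2+O(1/t).$$

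By induction, $0=w_{m+1}=w_1^N+O(1/t)$. Thus $y_1=O(t^{-1/N})$. Since $\lambda_1y_1\to1$, there is $\kappa>0$ such that eventually $\lambda_1-z\ge\kappa t^{1/N}$. Then $-F_z\ge\kappa t^{1/N}-\omega t$, and (4.3) yields

$$\eta_p(x)\ge\gamma\kappa^{p+\alpha}\,t^{(p+\alpha)/N-\alpha}\to\infty .$$

This contradiction proves sufficiency. If $\theta_2$ is level bounded, then so is $\theta_3\ge\theta_2$.

*Necessity.* For $\tau\ge r\ge1$, define $x(r,\tau)\ge0$ by

$$z=0,\qquad\lambda_j=r^{2^{j-1}},\qquad w_j=y_j=\lambda_j^{-1},\qquad s_j=\lambda_j^{-2},\qquad t=\tau+\sum_{j\ge2}\lambda_j .$$

At this point all $F_{u_j}$ vanish, and so do the $F_{v_j}$ with $j<m$. The other components are

$$F_{v_m}=-F_t=\omega r^{-N},\qquad F_{w_j}=\lambda_j^{-1}+\lambda_j^{-2},\qquad F_{\lambda_j}=-\tfrac12(\lambda_j^{-2}+\lambda_j^{-4}),\qquad F_z=\omega\tau-r .$$

Since $t\le\tau+mr^{N/2}$, every component other than the $z$-component satisfies, uniformly in $\omega$,

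$$(1+x_i)|F_i|=O\big(r^{-1}+\tau r^{-N}\big).\tag{4.5}$$

Both $\phi_1(a,b)$ and $\sqrt{\phi_3(a,b)}$ are at most $(1+a)|b|$.

Take $\tau=r^N$ and let $r\to\infty$. By (4.3) and (4.5),

$$\eta_p(x(r,r^N))=\gamma r^{\,p-\alpha(N-1)}+O(1).$$

Since $z=0$, the same formula with $p=2$ holds for $\theta_3$. This completes the proof of (2).

(3) Take $\tau=r/\min_l\omega^l$. Then $F_z\ge0$ at each sample point, so the $z$-term vanishes. By (4.5), the remaining terms tend to zero as $r\to\infty$. Thus the infimum is zero.

If it were attained at some $x\ge0$, then $F(x,\omega^1)\ge0$. Adding $F_t$ and all $F_{u_j},F_{v_j}$ gives $-\omega^1z\ge0$, so $z=0$. Then $F_{\lambda_1}\ge0$ forces $y_1=0$. But this gives $F_{u_1}=-1-\omega^1w_1<0$, a contradiction. ■

For $m=\alpha=1$ we obtain a counterexample to Theorem 3.3 of [8] with six variables and monotone realizations.

For $m=1$ and $\alpha=\frac12$, all of $\theta_1,\theta_2,\theta_3$ are level bounded, yet almost surely none of their sample average approximations has a minimizer. So Theorem 3.1(2) also fails in degree two. As the proof of (3) shows, no realization with $\omega>0$ is feasible; it is the averaging over arbitrarily small $\omega$ that bounds the level sets.

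### 4.2 An upper bound on the critical power

We use the following consequence of the quantifier elimination theorem of Basu, Pollack and Roy [1]. Let $S\subseteq\Re^2$ be defined by a formula $(\exists x\in\Re^n)(\forall\omega\in\Re^\ell)\,\Psi$, where $\Psi$ is a Boolean combination of sign conditions on real polynomials of degree at most $\delta$, with $\delta\ge2$. Then $S$ is defined by a Boolean combination of sign conditions on finitely many polynomials of degree at most $\delta^{C_0n\ell}$, where $C_0$ is an absolute constant.

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let $\omega$ be uniform on $[0,1]^\ell$, and let $F$ be a polynomial map in $(x,\omega)$ of total degree at most $D$, where $D\ge2$. If $\eta_p$ is level bounded for some $p\ge1$, then it is level bounded for every $p\ge D^{Cn\ell}$.*

**Proof.** Put

$$\rho(x):=\max_i\max_{\omega\in[0,1]^\ell}\max\big(x_iF_i(x,\omega),-F_i(x,\omega)\big).$$

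Since $\eta_p\le n\rho^p$, the continuous function $\rho$ is level bounded. The set

$$S:=\{(c,r)\mid\text{there is }x\ge0\text{ with }\|x\|^2=r\text{ and }\rho(x)\le c\}$$

is defined by a formula of the above type with $\delta=D+1$. So it is described by finitely many nonzero polynomials of degree at most $\Delta:=(D+1)^{C_0n\ell}$.

For $c\ge\rho(0)$, let $g(c):=\max\{r\mid(c,r)\in S\}$. The point $(c,g(c))$ lies on the boundary of $S$, so one of these polynomials vanishes there. Regard each of them as a polynomial in $r$. For large $c$, its leading coefficient is bounded away from zero, and its other coefficients are $O(c^\Delta)$. Cauchy's root bound gives $g(c)=O(c^\Delta)$. Taking $c=\rho(x)$, we get

$$\rho(x)\ge\kappa\|x\|^{2/\Delta}$$

for some $\kappa>0$ and all large $x\ge0$.

For such $x$, the functions $\omega\mapsto\phi_1(x_i,F_i(x,\omega))$ are Lipschitz on the cube with constant $O(\|x\|^{D+1})$. One of them attains the value $\rho(x)\ge1$. It is therefore at least $\rho(x)/2$ on a set of probability at least $\kappa'\|x\|^{-(D+1)\ell}$, where $\kappa'>0$. Consequently

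$$\eta_p(x)\ge\kappa'(\kappa/2)^p\,\|x\|^{2p/\Delta-(D+1)\ell}.$$

The exponent is positive when $p\ge\Delta(D+1)\ell$, and this number is at most $D^{Cn\ell}$ for a suitable absolute constant $C$. ■

**Corollary 4.1** *Let $n\ge6$. Consider the problems in $n$ variables that are quadratic in $x$ and affine in a single random variable uniform on $[0,1]$. The supremum of their finite critical powers lies between $2^{\lfloor(n-2)/4\rfloor}-1$ and $2^{O(n)}$. The same bounds hold if every realization is required to be monotone.*

**Proof.** For the upper bound, use Theorem 4.2 with $D=3$ and $\ell=1$. For the lower bound, use Theorem 4.1 with $\alpha=1$ and $m=\lfloor(n-2)/4\rfloor$, and set $F_i:=x_i$ for the remaining variables. ■

Some assumption on the distribution is needed in Theorem 4.2, as one sees by letting $\alpha\to\infty$ in Theorem 4.1.

## 5 Comparison of Arbitrary Restricted NCP Functions

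We now show that Theorem 3.2 has no counterpart for quadratic problems with bounded noise. A single map suffices, and only the distribution varies.

Let $\omega=(\mu,\sigma)\in[-1,1]^3\times\{-1,1\}$, where $\sigma$ is a fair sign independent of $\mu$. Define

$$F(x,\omega):=\begin{pmatrix}-\mu_1x_4+\sigma(x_2-x_1^2)\\-\mu_2x_4+\sigma(x_3-x_1x_2)\\-\mu_3x_4+\sigma x_4(1+x_1)\\\mu_1x_1+\mu_2x_2+\mu_3x_3\end{pmatrix}.\tag{5.1}$$

For every distribution of $\mu$, the mean of $F$ is a skew-symmetric linear map, and hence monotone.

We shall use the condition

$$\inf_{a\ge0}\phi(a,b)\to\infty\quad\text{as }b\to-\infty .\tag{5.2}$$

It holds for $\phi_1^p$, for $\phi_3$, and for $\phi_{\min}(a,b):=\min(a,b)^2$.

**Theorem 5.1** *Let $\phi,\psi\in\Phi$. Suppose that $\phi$ satisfies (5.2) and that*

$$\sup_{s>0}\frac{\phi(0,-s)}{1+\psi(0,-s)}=\infty .$$

*Then there is a distribution of $\mu$ for which the map (5.1) has the following properties.*

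(1) *The origin is the only solution of (1.1).*

(2) *The function $\theta_\phi$ is level bounded.*

(3) *There is a sequence $x^k\ge0$ with $\|x^k\|\to\infty$ and $\theta_\psi(x^k)\to0$.*

**Proof.** For $k\ge1$, choose $s_k>0$ such that

$$\pi_k:=\frac{4^{-k}}{1+\psi(0,-s_k)}\quad\text{satisfies}\quad\pi_k\phi(0,-s_k)>k .$$

By continuity and (5.2), there are $\delta_k\in(0,\frac12)$ and $T_k>0$ such that

$$\pi_k\phi(a,b)\ge k\quad\text{if }0\le a\le\delta_k\text{ and }|b+s_k|\le\delta_k(1+s_k),\tag{5.3}$$

$$4^{-k}\phi(a,b)\ge k\quad\text{if }a\ge0\text{ and }b\le-T_k .\tag{5.4}$$

Put $c_0:=1$, and choose $c_k$ successively so that

$$\delta_kc_k\ge2\big(T_k+k+(1+s_k)c_{k-1}\big).\tag{5.5}$$

In particular, $c_k\ge4c_{k-1}$ and $c_k\ge2s_kc_{k-1}$.

Identify $\mu$ with the polynomial $P_\mu(r):=\mu_1r+\mu_2r^2+\mu_3r^3$. For each $k\ge1$, let $P_\mu$ equal

$$\begin{aligned}
A_k(r)&:=s_k\big((r/c_k-1)^2-1\big)&&\text{with probability }\pi_k,\\
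B_k(r)&:=r(1-r/c_k)(1-r/c_{k+1})&&\text{with probability }4^{-k}.
\end{aligned}$$

The remaining probability, which is at least $\frac13$, is assigned to $\mu=0$. By (5.5), all coefficients lie in $[-1,1]$.

(1) The origin is a solution. Let $x$ be any solution. Applying $F\ge0$ with $\mu=0$ and both signs $\sigma$ gives $x=(r,r^2,r^3,0)$ for some $r\ge0$. Then $A_k(r)\ge0$ for all $k$. Since $A_k<0$ on $(0,2c_k)$, we have $r=0$.

(2) Suppose that $\theta_\phi$ is bounded along a divergent sequence, whose index we suppress. Considering $\mu=0$ with both signs and using (5.2), we see that $x_2-x_1^2$, $x_3-x_1x_2$ and $x_4(1+x_1)$ are bounded. Thus $r:=x_1\to\infty$, and

$$x_2=r^2+O(1),\qquad x_3=r^3+O(r),\qquad x_4=O(1/r).$$

Uniformly in $\mu$, it follows that

$$F_4=P_\mu(r)+O(|\mu_2|+|\mu_3|r).\tag{5.6}$$

For each large $r$ there is an index $k$, tending to infinity with $r$, for which one of the following two cases occurs.

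*Case 1: $|r/c_k-1|\le\delta_k$.* On the event $P_\mu=A_k$ we have $\mu_3=0$ and $\mu_2=s_k/c_k^2\le1/c_k$. So (5.6) gives

$$|F_4+s_k|\le s_k\delta_k+O(1/c_k).$$

Also $x_4=O(1/c_k)$. Since $\delta_kc_k\to\infty$, condition (5.3) applies to $(x_4,F_4)$ for large $k$. Hence $\theta_\phi(x)\ge k$.

*Case 2: $c_k(1+\delta_k)\le r\le c_{k+1}(1-\delta_{k+1})$.* Here

$$r(1-r/c_{k+1})\ge c_k/2 .$$

This is clear if $r\le c_{k+1}/2$. Otherwise the left side is at least $\delta_{k+1}c_{k+1}/2\ge c_k$, by (5.5). Therefore

$$B_k(r)\le-\delta_kc_k/2\le-T_k-k .$$

On the event $P_\mu=B_k$, the error term in (5.6) is $O(1/c_k)$. Thus $F_4\le-T_k$ for large $k$, and (5.4) gives $\theta_\phi(x)\ge k$.

In both cases we contradict the boundedness of $\theta_\phi$.

(3) At $x^k:=(c_k,c_k^2,c_k^3,0)$ we have $F_1=F_2=F_3=0$ and $F_4=P_\mu(c_k)$. Moreover:

- $B_j(c_k)\ge0$ for all $j$, and $A_j(c_k)\ge0$ for $j<k$;
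- $A_k(c_k)=-s_k$;
- $A_j(c_k)\ge-2s_jc_k/c_j\ge-1$ for $j>k$.

Consequently

$$\theta_\psi(x^k)\le4^{-k}+4^{-k}\max_{-1\le b\le0}\psi(0,b)\to0 .$$

This proves (3). ■

**Corollary 5.1**

(1) *For $\psi\in\Phi$, put $\phi:=\psi+(\psi+\phi_1)^2\in\Phi$. Then $\theta_\phi$ is level bounded whenever $\theta_\psi$ is, and the converse fails for a problem of the form (5.1).*

(2) *Let $g,h:\Re_+\to\Re_+$ be continuous and vanish only at $0$, with $h(s)\to\infty$ as $s\to\infty$. Level boundedness for $h\circ\phi_1$ implies level boundedness for $g\circ\phi_1$ on all problems (5.1) if and only if $h\le C(1+g)$ for some constant $C$.*

(3) *There is a problem of the form (5.1) for which $\phi_{\min}$ gives bounded level sets and $\phi_1$ does not.*

**Proof.** In (1), we have $\phi\ge\psi$ and $\phi\ge\phi_1^2$. Also $\phi(0,-s)\ge s(1+\psi(0,-s))$ for $s\ge1$. So Theorem 5.1 applies.

In (2), the inequality gives $\theta_{h\circ\phi_1}\le C(n+\theta_{g\circ\phi_1})$. If no such $C$ exists, Theorem 5.1 applies, because $\phi_1(a,b)=-b$ for $b<0$.

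For (3), note that $\phi_{\min}(0,-s)=s^2$ and $\phi_1(0,-s)=s$. ■

Part (3) complements the examples of [8], in which $\phi_1$ succeeds and $\phi_{\min}$ fails. It cannot occur for affine problems with square-integrable data, since $\theta_{\phi_{\min}}$ is bounded on every escape ray.

In [8], level set properties are transferred between the min and Fischer–Burmeister functions by Tseng's pointwise inequality [13]. For general continuous maps, such an inequality is the only way to transfer them.

**Theorem 5.2** *Let $\phi,\psi\in\Phi$, where $\phi$ satisfies (5.2). Level boundedness of $\theta_\phi$ implies that of $\theta_\psi$, for all continuous $F$ and all distributions on compact sample spaces, if and only if $\phi\le C(1+\psi)$ on $\Re_+\times\Re$ for some constant $C$.*

**Proof.** Sufficiency follows from $\theta_\phi\le C(n+\theta_\psi)$.

If there is no such $C$, choose $(a_k,b_k)$ such that $\pi_k:=4^{-k}/(1+\psi(a_k,b_k))$ satisfies $\pi_k\phi(a_k,b_k)>k$. Let $n=2$ and $x^k:=(a_k,k)$. Let $U_k$ be a closed ball about $x^k$, of radius less than $\frac14$, such that $\pi_k\phi(x_1,b_k)\ge k$ on $U_k\cap\Re^2_+$.

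Take $\Omega:=\{0\}\cup\{1/k\mid k\ge1\}$, with mass $\pi_k$ at $1/k$ and the remaining mass at $0$. Put $F_1(\cdot,0):=0$. Let $F_1(\cdot,1/k)$ be continuous, equal to $b_k$ on $U_k$, and zero at distance at least $\frac12$ from $x^k$. Let $F_2$ be a continuous function of $x$ that vanishes at every $x^k$ and equals $-\|x\|$ outside $\bigcup_kU_k$. Then $F$ is jointly continuous.

We have $\theta_\psi(x^k)\le4^{-k}$, so $\theta_\psi$ is not level bounded. On the other hand, $\theta_\phi\ge k$ on $U_k\cap\Re^2_+$, and $\theta_\phi(x)\ge\phi(x_2,-\|x\|)$ elsewhere. By (5.2), $\theta_\phi$ is level bounded. ■

## 6 Conclusions

For affine problems with square-integrable data, escape rays describe exactly when the three functions of [8] give bounded level sets. With bounded data, $\phi_3$ cannot be improved within $\Phi$. For quadratic problems, the equivalence of $\phi_1$ and $\phi_2$ stated in [8] is false. With affine dependence on one uniform random variable, the worst finite critical power is $2^{\Theta(n)}$, with or without monotone realizations. With arbitrary bounded noise, no function in $\Phi$ is best.

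Two questions remain open. We have not determined the constant in the exponent of Corollary 4.1. Also, in Theorem 5.1 only the mean is monotone, and we do not know whether a best function exists for polynomial problems whose realizations are all monotone.
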